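# How Much Could a Perfect Poverty Map Save? Sharp Limits from Cluster Surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest cost at which place-based transfers could bring the poverty rate, or the poverty gap index, down to a target $\varepsilon\le 1/4$ if every locality's consumption distribution were known. No locality-level predictor can beat this floor. Given $n\ge2$ independently sampled localities with $m$ independently sampled households in each, we show that the minimax error in estimating the floor, as a share of the cost of universal basic income, is
$$\min\Big\{1,\ n^{-1/2}+\big(\varepsilon\, m\min\{m,\log n\}\big)^{-1/2}\Big\}$$
up to absolute constants. No smoothness is assumed. In contrast, the cost of running gap minimization to a poverty rate target with the same perfect map is not identified for any $m$, and the worst-case ambiguity does not shrink as $m$ grows.

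## 1 Introduction

Most of the estimated cost of ending extreme poverty through transfers comes from not knowing who is poor. Sahoo, Blumenstock, Niehaus, Selker and Wager (2026) learn transfer policies from household surveys in 34 countries and find that a 1% poverty rate can be reached for \$211B a year. That is 19% of the cost of universal basic income (UBI), but four times the cost under full information. Targeting on regional indicators alone costs 45% more than their main policy. In Togo, targeting on satellite imagery alone costs 18% more.

Each of these figures is the cost of a particular learned policy, so it bounds the best achievable cost from above. How far could better predictors lower it? We ask whether a survey can answer this before those predictors exist.

**A Floor on the Cost of Targeting.** Household surveys usually interview several households in each of many small clusters. A predictor that is constant within clusters can reveal at most the distribution of consumption in each cluster. The cost of optimal targeting given these distributions is therefore a floor for all such predictors and all learning algorithms.

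The difficulty is that each distribution is seen through only a few households. With a 1% target, the floor depends on a tail that most clusters' samples miss entirely.

**What a Survey Reveals.** For equal-sized, independently sampled clusters, Theorem 1 gives the minimax error in estimating the floor. It holds up to absolute constants, simultaneously in the number of clusters $n$, their sample size $m$ and the target $\varepsilon\le1/4$. With enough clusters, the floor becomes estimable once $m\gg\varepsilon^{-1/2}$. Approaching it with a policy that sees only each cluster's own sample requires $m\gg\varepsilon^{-1}$ in the worst case.

The error has the same order for the poverty rate and the poverty gap index, although only the second gives a convex targeting problem. Combining the two, by minimizing the gap until a rate target is met, gives a cost that the survey cannot in general determine.

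**Related Work.** Elbers et al. (2007) and Smythe and Blumenstock (2022) measure the gains from particular poverty maps. Fischer-Abaigar et al. (2026) compare investment in prediction with other policy levers. Kong, Valiant and Brunskill (2020) show, in linear contextual bandits, that an optimal value can be easier to estimate than an optimal policy.

The closest statistical results concern binary outcomes. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/m$ and $(m\log n)^{-1/2}$ for a population of coins. Appendix K of arXiv:2612.48663 gives the rate $n^{-1/2}+(m\min\{m,\log n\})^{-1/2}$ for the mean of a function of a coin's bias with one fixed interior kink.

Here each cluster has an arbitrary distribution, the transfer is optimized over a continuum, and $\varepsilon$ may tend to zero. The main work is to show that the nonconvex optimization adds no factor to the rate, not even a logarithm. This requires a bias–variance tradeoff that is free of dimension and sharpens in the tail (Theorem 7).

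Our lower bound uses the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), localized as in Jiao, Han and Weissman (2018) and Vinayak et al. (2019). The upper bound borrows three ideas:

- the Chebyshev approximation of OR (Nisan and Szegedy, 1994);
- low-degree approximation of the exponential (see Sachdeva and Vishnoi, 2014);
- the exponent $3/4$ that Sherstov (2020) and Bun, Kothari and Thaler (2020) obtain for the surjectivity function, which suggested Lemma 11.

## 2 Bounding the Cost of Place-Based Transfers

Let $c>0$ be the poverty line. A *cluster* is a distribution $F$ of consumption $Y\ge0$. A *population* $\Pi$ is a probability distribution over clusters. The loss $L$ is either $L(y)=\mathbb I(y<c)$, which gives the poverty rate, or $L(y)=(c-y)_+/c$, which gives the poverty gap index. Costs are per person, so UBI costs $c$.

**Definition 1 (Cost Floor).** A place-based policy draws a transfer $T\in[0,c]$ from a law that depends on $F$, independently of $Y$ given $F$. The cost floor is
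$$B^*(\Pi,\varepsilon)=\inf\{\mathbb E T:\ \mathbb E L(Y+T)\le\varepsilon\}.$$

If a predictor $X$ is independent of $Y$ given $F$, then $\min\{t(X),c\}$ is a place-based policy for every transfer rule $t$. Any rule based on $X$ that meets the target thus costs at least $B^*$.

**Assumption 1 (Cluster Sampling).** Clusters $F_1,\dots,F_n$ are drawn independently from $\Pi$. The analyst observes only $m$ independent draws from each $F_i$, grouped by cluster.

**Example 1 (Two Households per Cluster).** Suppose a fraction $s$ of each cluster consumes $0$ and the rest consume $c$.

- In one population, $s=1/2$ in 26% of clusters and $s=0$ elsewhere.
- In another, $s=13/174$ in a share $0.87\cdot174/161$ of clusters and $s=1$ elsewhere.

Both have $\mathbb Es=0.13$ and $\mathbb Es^2=0.065$, so surveys with $m=2$ cannot tell them apart. Reducing poverty from 13% to 1% costs 24% of UBI in the first. In the second it costs $1-0.01\cdot174/13\approx87\%$ of UBI.

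Our main result says how quickly this ambiguity disappears. We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to absolute constants.

**Theorem 1.** *Under Assumption 1, for either loss and all $n\ge2$, $m\ge1$ and $0<\varepsilon\le1/4$,*
$$\inf_{\hat B}\sup_\Pi\ \mathbb E\big|\hat B-B^*(\Pi,\varepsilon)\big|\ \asymp\ c\,\min\left\{1,\ \frac1{\sqrt n}+\frac1{\sqrt{\varepsilon\,m\min\{m,\log n\}}}\right\}.$$
*The lower bound also holds when every cluster must have a smooth density that is positive on $(0,\infty)$.*

The last sentence means that the imperfect-proxies assumption of Sahoo et al. does not help. Two consequences concern unlimited numbers of clusters and fixed numbers of interviews.

**Corollary 2.** *For either loss and $0<\varepsilon\le1/4$, the supremum of $|B^*(\Pi,\varepsilon)-B^*(\Pi',\varepsilon)|$ over populations that induce the same law on $m$ households from a cluster is of order $c\min\{1,1/(m\sqrt\varepsilon)\}$.*

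**Corollary 3.** *In the setting of Theorem 1, let $\varepsilon N\ge2$. The smallest minimax error over designs with $nm\le N$ is of order $c\,(\varepsilon N\log(\varepsilon N))^{-1/4}$.*

### 2.1 Knowing the Floor and Reaching It

One might estimate the floor by fitting a transfer to each cluster's sample and evaluating the resulting policy on other households. This cannot attain the rate in Theorem 1.

**Proposition 4.** *For either loss, $m\ge1$ and $0<\varepsilon\le1/4$, there is a population with the following property. Suppose a policy knows $\Pi$, sees only $m$ draws from a cluster, and has expected loss at most $\varepsilon$ on a fresh draw from that cluster. Then it costs at least*
$$B^*(\Pi,\varepsilon)+\frac c{12}\min\Big\{1,\frac1{4\sqrt{\varepsilon m}}\Big\}.$$

### 2.2 Gap-Minimizing Policies

Suppose clusters have continuous densities that are positive on $(0,c)$. Sahoo et al. show that the gap-minimizing policies are $t_\lambda(F)=(c-F^{-1}(\lambda))_+$ for $\lambda\in[0,1]$. Let $B^{\rm GM}(\Pi,\varepsilon)$ be the least cost of such a policy whose poverty *rate* is at most $\varepsilon$. This is the analogue, under a perfect map, of their headline figure.

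**Proposition 5.** *Fix $m\ge1$, $0<\varepsilon\le1/4$, $0\le w\le1/2$ and $0<\zeta\le1/4$. There are two populations of such clusters, with initial poverty rate at least $w$, that induce the same law on $m$ households from a cluster and satisfy*
$$B^{\rm GM}(\Pi,\varepsilon)\ge(1-w-2\zeta)c,\qquad B^{\rm GM}(\Pi',\varepsilon)\le2\zeta c.$$

This does not affect the held-out evaluation of a given learned policy. It shows that $B^*$ is the better-behaved benchmark for asking what improved predictors could save.

## 3 Discussion & Implications

For a 1% target, the thresholds $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ are 10 and 100 households per cluster. These are orders of magnitude only. Our constants are large, and we have not applied the estimator to data.

Theorem 1 also limits what a larger survey can do. Adding clusters reduces the second term only through $\sqrt{\log n}$, and stops reducing it once $\log n$ exceeds $m$. Measuring the room for improvement therefore calls for more households per cluster.

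Sahoo et al. attribute the weak empirical performance of rate minimization to the difficulty of estimating densities. Their explanation concerns learning a policy. For estimating the optimal cost from cluster samples, no density is needed, and the two losses are equally hard in the worst case.

The floor covers predictors that are constant within clusters. It does not cover household assets or imagery that resolves individual dwellings. One may instead read a cluster as a single household and the $m$ draws as panel waves. If waves are independent and identically distributed given the household's permanent characteristics, $B^*$ is then a floor for all time-invariant predictors. Unequal cluster sizes and adaptive sampling lie outside Assumption 1 and may improve on Corollary 3.

## References

- Bun, M., R. Kothari and J. Thaler (2020). The polynomial method strikes back. *Theory of Computing* 16.
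- Cai, T. and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.
- DeVore, R. and G. Lorentz (1993). *Constructive Approximation*. Springer.
- Elbers, C., T. Fujii, P. Lanjouw, B. Özler and W. Yin (2007). Poverty alleviation through geographic targeting. *Journal of Development Economics* 83.
- *Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates*. arXiv:2612.48663.
- Fischer-Abaigar, U., E. Aiken, C. Kern and J. C. Perdomo (2026). On the meta-design of allocation problems. arXiv:2602.08786.
- Jiao, J., Y. Han and T. Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64.
- Kimmel, S., G. H. Low and T. Yoder (2015). Robust calibration of a universal single-qubit gate set via robust phase estimation. *Physical Review A* 92.
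- Kong, W., G. Valiant and E. Brunskill (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.
- Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.
- Nisan, N. and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.
- Sachdeva, S. and N. Vishnoi (2014). Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science* 9.
- Sahoo, R., J. Blumenstock, P. Niehaus, L. Selker and S. Wager (2026). What would it cost to end extreme poverty? arXiv:2609.02013.
- Sherstov, A. (2020). Algorithmic polynomials. *SIAM Journal on Computing* 49.
- Smythe, I. and J. Blumenstock (2022). Geographic microtargeting of social assistance with high-resolution poverty maps. *PNAS* 119.
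- Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. arXiv:1709.02707.
- Vinayak, R. K., W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

## A Algorithms

### A.1 Reduction to a Single Cluster

Write $S_F(t)=\Pr_F(Y+t<c)$ and
$$V_\kappa(F)=\inf_{0\le t\le c}\{t+\kappa\,\mathbb E_FL(Y+t)\}.$$
For the rate, $\mathbb E_FL(Y+t)=S_F(t)$. For the gap index, it equals $c^{-1}\int_t^cS_F(u)\,du$. Since $S_F$ is nonincreasing, the gap index has
$$V_\kappa(F)=\frac1c\int_0^c\min\{c,\kappa S_F(u)\}\,du.\tag{1}$$

**Lemma 6.** *For $\varepsilon>0$, $B^*(\Pi,\varepsilon)=\max_{0\le\kappa\le c/\varepsilon}\{\mathbb E_\Pi V_\kappa(F)-\kappa\varepsilon\}$.*

### A.2 Weighted Procedures

We reduce bias by allowing signed weights. Let $p$ be an unknown probability vector on $\{1,\dots,J\}$, with partial sums $P_j=p_1+\dots+p_j$.

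**Definition 2 (Weighted Procedure).** A procedure of *size* $m$ uses at most $m$ independent draws from $p$ and auxiliary randomness. It returns an output $O$ in a finite set and a real weight $\omega$. We require
$$q_p(o)=\mathbb E_p[\omega\,\mathbb I(O=o)]$$
to be a probability distribution in $o$ for every $p$. Its *load* is $\sup_p\log\mathbb E_p\omega^2$, which must be finite.

Probabilities of a procedure's outputs always refer to $q_p$. An ordinary algorithm has $\omega=1$ and load zero.

Procedures compose like ordinary algorithms. We choose the second using the output of the first, run it on fresh draws, and multiply the weights. Output probabilities then follow the usual chain rule, while bounds on size and load add.

**Theorem 7.** *There is an absolute constant $A\ge1$ with the following property. Let $J\ge1$ and $a_1,\dots,a_J\ge0$, and put*
$$W(p)=\min\{1,\ \min_j(P_j+a_j)\}.$$
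*For $0<\eta\le1$ and $m\ge A/\eta$, there is a procedure of size $m$ and load at most $A/(m\eta^2)$, with outputs in $[0,1]$, such that for every $p$,*
$$\sum_oq_p(o)\big(o-\sqrt{W(p)}\big)^2\le\eta^2.$$

The load bound produces the factor $\log n$ in Theorem 1. The square root produces the dependence on $\varepsilon$.

### A.3 Estimating the Floor

For $m\ge2$, set
$$m_1=\lfloor m/2\rfloor,\quad D=\min\Big\{\frac{m_1}A,\frac{\log n}{10}\Big\},\quad\eta^2=\frac A{m_1D},\quad\delta=\frac\eta{\sqrt\varepsilon},\quad\tau=c\delta D,\quad g=\lceil\sqrt n\rceil.$$
If $m=1$ or $\delta>1$, return $0$. Otherwise $\eta\le1$ and $m_1\ge A/\eta$, so Theorem 7 applies with size $m_1$ and load at most $D$.

For each cluster and each $\kappa\in\{ic/(\varepsilon g):1\le i\le g\}$, proceed as follows.

1. **Bin consumption.** For the rate, let the partial sums be $S_F(t)$ for $t=c,\,c-c/g,\dots,0$, with offsets $a_j=t/\kappa$. For the gap index, draw $u$ uniformly from $[0,c]$, once per cluster, and use partial sums $0$ and $S_F(u)$ with offsets $c/\kappa$ and $0$. In both cases add a last bin with partial sum $1$ and offset $1$.
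2. **Form a pilot.** Let $Z_\kappa=\kappa W(\hat p)$, where $\hat p$ is the empirical distribution of the first $m_1$ draws.
3. **Correct it.** Run Theorem 7 on the next $m_1$ draws. Put $U_\kappa=Z_\kappa+\omega\,[\kappa O^2-Z_\kappa]_\tau$, where $[\cdot]_\tau$ clips to $[-\tau,\tau]$.

Return $\hat B=\max_\kappa\{\bar U_\kappa-\kappa\varepsilon\}$, where the bar averages over clusters.

## B Proofs

Throughout, $C$ is an absolute constant that may change between uses, and $C_K$ depends only on $K$. We use three classical facts.

- *DKW inequality* (Massart, 1990). The empirical distribution function of $m$ draws has uniform error at least $x$ with probability at most $2e^{-2mx^2}$.
- *Jackson's theorem* (DeVore and Lorentz, 1993). A 1-Lipschitz function on $[0,1]$ is uniformly within $C/d$ of a polynomial of degree $d$.
- *Bernstein's inequalities* (ibid.). A polynomial $Q$ of degree $d$ with $|Q|\le1$ on $[a,b]$ has $|Q'(x)|\le d/\sqrt{(x-a)(b-x)}$. If $[a,b]=[-1,1]$, then also $|Q(\cos z)|\le e^{d|\operatorname{Im}z|}$ for complex $z$.

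### B.1 Additional Lemmas

A *test* is a procedure that accepts or rejects. It *separates* one condition from another if it accepts with probability at least $2/3$ under the first and at most $1/3$ under the second. A majority of $O(\log(1/\beta))$ runs lowers the error to $\beta$. The acceptance probability of a test of size $m$ is a homogeneous polynomial in $p$ of degree $m$.

The following lemmas are proved in Appendix C.

**Lemma 8.** *Let $Q(p)\in[0,1]$ for all $p$. In each case below, there is a test with acceptance probability $Q$.*

1. *If $Q(p)=\mathbb E_pU$ for a statistic $U$ of $m$ draws with $\sup_p\mathbb E_pU^2\le e^H$ and $H\ge0$, the test has size $m$ and load at most $H+2$.*
2. *If $Q$ is a polynomial of degree at most $d$, where $d\ge1$, it has size $d$ and load at most $6d$.*
3. *If in addition $J=2$, then for any $m\ge d$ it can have size $m$ and load at most $30d^2/m+2$.*

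**Lemma 9.** *Let $\theta(p)\in[0,1]$ and $A_0\ge1$. Suppose that whenever $0\le z<z+\eta\le1$ and $m\ge A_0/\eta$, some test of size $m$ and load at most $A_0/(m\eta^2)$ separates $\theta\le z$ from $\theta\ge z+\eta$. Then for $0<\eta\le1$ and $m\ge CA_0/\eta$, some procedure of size $m$ and load at most $CA_0/(m\eta^2)$, with outputs in $[0,1]$, estimates $\theta$ with mean squared error at most $\eta^2$.*

**Lemma 10.** *For $0<\eta\le1$ and $m\ge C/\eta$, a single partial sum $P_j$ can be estimated with mean squared error at most $\eta^2$, size $m$ and load at most $C/(m\eta^2)$.*

**Lemma 11.** *Let $K$ exceed an absolute constant. Partition the categories into $K$ nonempty blocks with masses $s_k$. For each block, fix a test of size $\ell\ge1$ and load at most $H$. Let $y_k$ be its acceptance probability under the conditional law of the block, with $y_k=0$ if $s_k=0$.*

*There is a test with the following behavior whenever all $s_k\ge1/(2K)$. It accepts with probability at least $0.9$ if $\max_ky_k\ge0.99$, and at most $0.1$ if $\sum_ky_k\le0.01$. It can be chosen to have either*

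*(a) size at most $C\ell K^{3/4}\sqrt{\log K}$, or*

*(b) size $200K\ell$ and load at most $C\sqrt K(H+\log K)$.*

**Lemma 12.** *For $u,w>0$ and $d\ge1$, put $h=\frac1{10}\min\{u,w,\sqrt{uw}/d\}$. There are probability measures $\nu,\nu'$ on $[s_0-u,s_0+w]$ with the same first $d$ moments whose expectations of $\min\{s,s_0\}$ differ by at least $h/8$.*

### B.2 Proof of Theorem 1

#### Upper bound

We have $\delta\asymp(\varepsilon m\min\{m,\log n\})^{-1/2}$. If the estimator returns $0$, the claimed bound is of order $c$ and holds trivially. Assume otherwise.

*The pilot.* Fix $\kappa$, $F$ and, for the gap index, $u$. Put $w=\kappa W(p)$ and $\lambda=c/\kappa\ge\varepsilon$. The first bin is empty and has offset $\lambda$. Hence $w$ and $Z_\kappa$ lie in $[0,c]$, and neither changes if all partial sums are capped at $\lambda$.

Represent the draws by uniform variables with empirical distribution function $G$. Then
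$$|Z_\kappa-w|\le\kappa\sup_{x\in[0,1]}\big|\min\{G(x),\lambda\}-\min\{x,\lambda\}\big|\le\kappa\sup_{x\le\min\{\lambda,1\}}|G(x)-x|.$$
The last supremum has second moment at most $8\lambda/m_1$. For $\lambda\le1/2$, this is Doob's inequality for the martingale $(G(x)-x)/(1-x)$. For $\lambda>1/2$, it follows from DKW. Thus
$$\mathbb E(Z_\kappa-w)^2\le\frac{8c^2}{\varepsilon m_1}\le8c^2\delta^2D.$$

*Bias.* Given the pilot, the mean of $U_\kappa$ is the $q_p$-mean of the projection of $\kappa O^2$ onto $[Z_\kappa-\tau,Z_\kappa+\tau]$. That projection is within $|\kappa O^2-w|+(|Z_\kappa-w|-\tau)_+$ of $w$. Since $\kappa\sqrt W=\sqrt{\kappa w}\le c/\sqrt\varepsilon$,
$$|\mathbb EU_\kappa-w|\le\kappa\big(2\eta\sqrt W+\eta^2\big)+\frac{\mathbb E(Z_\kappa-w)^2}{4\tau}\le5c\delta.$$

For the rate, rounding transfers up to the grid gives $0\le w-V_\kappa(F)\le c/g$. For the gap index, (1) says that $w$ averages over $u$ to $V_\kappa(F)$. Unconditionally, therefore,
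$$|\mathbb EU_\kappa-\mathbb E_\Pi V_\kappa|\le5c\delta+c/g.$$

*Sampling error.* Write $Z_\kappa=\int_0^c\mathbb I(Z_\kappa>y)\,dy$. The pilot is nondecreasing in $\kappa$, so for each $y$ these events are nested. DKW gives
$$\mathbb E\max_\kappa|\bar Z_\kappa-\mathbb EZ_\kappa|\le Cc/\sqrt n.$$
Each correction $U_\kappa-Z_\kappa$ has second moment at most $\tau^2e^D$. The expected maximum absolute deviation of their $g$ averages is therefore at most
$$\tau\sqrt{ge^D/n}\le Cc\delta\,n^{-1/5}\log n\le Cc\delta.$$

Finally, $V_\kappa$ is nondecreasing in $\kappa$. Rounding $\kappa$ up to its grid thus lowers the objective in Lemma 6 by at most $c/g$. Altogether, $\mathbb E|\hat B-B^*|\lesssim c(\delta+n^{-1/2})$.

#### Lower bound

We use Le Cam's two-point bound. If two surveys have laws within total variation distance $1/2$, any estimator has worst-case error at least one eighth of the difference between their floors.

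Let $F_s$ put mass $s$ at $0$ and mass $1-s$ at $c$. For both losses, $V_\kappa(F_s)=\min\{c,\kappa s\}$.

First let $s=1$ with probability $\pi\ge1/2$ and $s=0$ otherwise. Then $B^*=c(\pi-\varepsilon)$. The surveys with $\pi=1/2+1/(4\sqrt n)$ and $\pi=1/2$ have Kullback–Leibler divergence at most $1/4$. Pinsker's inequality yields the lower bound of order $c/\sqrt n$.

For the other term, put $s_0=2\varepsilon$. Let $s=s_0$ with probability $1/2$, and otherwise draw $s$ from a law $\nu$. The function $\kappa\mapsto\mathbb E\min\{c,\kappa s\}-\kappa\varepsilon$ is concave. Its right and left derivatives at $c/s_0$ are
$$\mathbb E[s\,\mathbb I(s<s_0)]-\varepsilon\le0\quad\text{and}\quad\mathbb E[s\,\mathbb I(s\le s_0)]-\varepsilon\ge0.$$
So $c/s_0$ is a maximizer, and
$$B^*=\frac c{4\varepsilon}\,\mathbb E_\nu\min\{s,s_0\}.$$
A pair from Lemma 12 thus separates the floors by at least $ch/(32\varepsilon)$.

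Let $d=\lceil\log_2(2n)\rceil$. We choose the pair so that the laws of $m$ draws under $\nu$ and $\nu'$ are within total variation distance $2^{-d}\le1/(2n)$.

*Case 1: $m\le d$.* Match $m$ moments on $[0,1]$. The laws coincide, and $h\gtrsim\min\{\varepsilon,\sqrt\varepsilon/m\}$.

*Case 2: $m>d$ and $s_0\le d/(24m)$.* Match $d$ moments on $[0,d/(12m)]$. Then $h\gtrsim\min\{\varepsilon,\sqrt{\varepsilon/(md)}\}$. In $(F_0+s(F_1-F_0))^{\otimes m}$, the coefficient of $s^j$ has $\ell_1$ norm at most $\binom mj2^j$. The distance is at most
$$\sum_{j>d}\binom mj\Big(\frac d{6m}\Big)^j\le\sum_{j>d}(e/6)^j\le2^{-d}.$$

*Case 3: $m>d$ and $s_0>d/(24m)$.* Match $d$ moments on $[s_0-u,s_0+u]$, where $u=\frac15\sqrt{s_0d/m}<s_0$. Then $h\gtrsim\sqrt{\varepsilon/(md)}$.

Let $\sigma^2=s_0(1-s_0)\ge s_0/2$, and let $\xi_i$ be the standardized poverty indicators under $F_{s_0}$. The likelihood ratio of $F_s^{\otimes m}$ to $F_{s_0}^{\otimes m}$ is $\prod_i(1+(s-s_0)\xi_i/\sigma)$. By orthogonality, the squared $L^2$ distance between the two mixed likelihood ratios is at most
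$$4\sum_{j>d}\binom mj(u/\sigma)^{2j}\le4\sum_{j>d}(2e/25)^j\le\tfrac43\,4^{-d}.$$
The total variation distance is at most half its square root, which is below $2^{-d}$.

In all three cases, $h/\varepsilon\gtrsim\min\{1,(\varepsilon m\min\{m,\log n\})^{-1/2}\}$, as required.

*Smooth densities.* Replace the atom at $0$ by a smooth positive density with mass at least $1-\zeta$ on $[0,\zeta c]$. Replace the atom at $c$ by one with mass at least $1-\zeta$ on $[c,\infty)$. The new data are a randomized function of the old, so total variation distances do not increase.

Moreover, $|S_F(t)-s|\le\zeta$ for $0\le t<(1-\zeta)c$. Hence $V_\kappa$ changes by at most $\zeta(c+\kappa)$ for either loss. By Lemma 6, the floors change by at most $\zeta c(1+1/\varepsilon)$. Let $\zeta\to0$. ∎

### B.3 Proof of Corollaries 2 and 3

For Corollary 2, an estimator has the same law under two observationally equivalent populations. Their floors therefore differ by at most twice the minimax error, for every $n$. Letting $n\to\infty$ gives the upper bound. Case 1 above gives the lower bound.

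For Corollary 3, put $x=\varepsilon N$. Since $m\le N/n$, the sum in Theorem 1 is at least $n^{-1/2}+(n/(x\log n))^{1/2}$. If $n\le x$, the product of these two terms is at least $(x\log x)^{-1/2}$. If $n>x$, the second term is $\gtrsim(\log x)^{-1/2}$. Either way, the sum is $\gtrsim(x\log x)^{-1/4}$.

Conversely, take $n=\lceil\sqrt{x\log x}\rceil$ and $m=\lfloor N/n\rfloor$. Then $\varepsilon m\asymp x/n$ and $m\gtrsim\log n\asymp\log x$, so this order is attained. ∎

### B.4 Proof of Proposition 4

Put $\gamma=\min\{1,1/(4\sqrt{\varepsilon m})\}$. Let the cluster be $F_s$, with $s=2\varepsilon$ or $s=2\varepsilon(1+\gamma)$ equally likely. Giving $c$ to the second kind meets the target, so $B^*\le c/2$.

The two laws of $m$ draws have divergence at most $4m\varepsilon\gamma^2\le1/4$. By Pinsker's inequality, any classifier of the cluster errs with probability at least $1/4$. Given a policy $T$, consider the classifier that guesses the second kind with probability $T/c$.

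Put $\kappa=c/(\varepsilon(2+\gamma))$, so that $|c-\kappa s|=c\gamma/(2+\gamma)$ for both kinds. For either loss, the conditional expected loss is at least $s(1-T/c)$. A policy that meets the target therefore has
$$\mathbb ET+\kappa\varepsilon\ \ge\ \mathbb E\big[T+\kappa s(1-T/c)\big]\ \ge\ \mathbb E\min\{c,\kappa s\}+\frac14\cdot\frac{c\gamma}{2+\gamma}.$$
Since $\mathbb E\min\{c,\kappa s\}=c/2+\kappa\varepsilon$, we get $\mathbb ET\ge c/2+c\gamma/12$. ∎

### B.5 Proof of Proposition 5

Let $\nu$ be uniform on $m+1$ distinct points $x_i\in(0,\varepsilon)$, with mean $\mu$. Let $\ell_i$ be their Lagrange basis polynomials. For small $\beta>0$,
$$\nu'=\nu+\beta\Big(\delta_{3/4}-\sum_i\ell_i(3/4)\,\delta_{x_i}\Big)$$
is a probability measure with the same first $m$ moments as $\nu$. Define $s_1$ by
$$(1-\zeta)s_1+\zeta\mu=\varepsilon+\min\{\varepsilon/2,\ \zeta\beta/4\}.$$
Then $\varepsilon<s_1\le1/2$.

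A cluster of type $s$ has law $sF^-+(1-s)F^+$. Here $F^-$ and $F^+$ have continuous densities, supported on $[0,c]$ and $[c,2c]$ and positive in the interiors. The population $\Pi$ has three parts:

- a share $\zeta$ with type drawn from $\nu$;
- a share $1-w-\zeta$ of type $s_1$;
- a share $w$ with a continuous density supported on $[0,c]$, positive on $(0,c)$, and with mass less than $\varepsilon$ below $(1-\zeta)c$.

Define $\Pi'$ by replacing $\nu$ with $\nu'$. The law of $m$ draws is a polynomial of degree $m$ in the type, so the two populations induce the same law.

The policy $t_\lambda$ leaves poverty rate $\rho(\lambda)=\mathbb E\min\{\lambda,S_F(0)\}$, which does not depend on $F^-$.

Under $\Pi$, we have $\rho(s_1)=(1-\zeta)s_1+\zeta\mu>\varepsilon$. By continuity, all feasible $\lambda$ are at most some $\lambda^*<s_1$. Choose $F^-$ with $F^-(\zeta c)>\lambda^*/s_1$. Clusters of type $s_1$ then receive at least $(1-\zeta)c$, so the cost is at least $(1-w-2\zeta)c$.

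Under $\Pi'$, the value $\rho(s_1)$ is smaller by $\zeta\beta(3/4-s_1)\ge\zeta\beta/4$. Thus $\lambda=s_1$ is feasible. It costs at most $w\zeta c+\zeta\beta c\le2\zeta c$. ∎

### B.6 Proof of Lemma 6

Since policies may randomize, $r\mapsto B^*(\Pi,r)$ is convex. It is also nonincreasing, with values in $[0,c]$. For $\kappa\ge0$, minimizing cluster by cluster gives
$$\inf_{r\ge0}\{B^*(\Pi,r)+\kappa r\}=\mathbb E_\Pi V_\kappa(F).$$
Right-continuity allows us to restrict $t$ to rational multiples of $c$, so near-minimizers can be chosen measurably.

It follows that $B^*(\Pi,\varepsilon)\ge\mathbb EV_\kappa-\kappa\varepsilon$, with equality when $-\kappa$ is a subgradient at $\varepsilon$. Such a subgradient exists, and it satisfies $0\le\kappa\varepsilon\le B^*(\Pi,0)\le c$. ∎

### B.7 Proof of Theorem 7

Given real thresholds $b_1,\dots,b_J$ and a margin $0<\delta\le1$, the *threshold problem* is to separate
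$$\text{yes: } P_j\le b_j-\delta\ \text{ for some }j\qquad\text{from}\qquad\text{no: } P_j\ge b_j\ \text{ for all }j.$$
All bounds below are uniform in $J$ and the thresholds. When $m\delta^2\ge4$, DKW shows that empirical partial sums solve the problem with size $m$ and load zero.

#### A reduction to $K$ blocks

Let $K$ be a large constant, fixed below, and suppose $\delta\le1/(2K)$. Split each category at random into $4K$ equally likely subcategories, with threshold $0$ at the new intermediate positions. The problem is unchanged, and all atoms are now at most $1/(4K)$.

*Stage 1: choose blocks.* Take $CK^2$ draws. Set $j_0=0$, and let $j_K$ be the last index. For $0<k<K$, let $j_k$ be the first index at which the empirical partial sum reaches $k/K$.

With probability at least $0.99$, the uniform error is at most $1/(8K)$. In that case $P_{j_k}-k/K\in[-1/(8K),3/(8K)]$. Every block $(j_{k-1},j_k]$ then has mass in $[1/(2K),3/(2K)]$.

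*Stage 2: estimate their endpoints.* Use Lemma 10 to estimate each $P_{j_k}$ by $x_k$, with root mean squared error $\delta/(40\sqrt K)$. Put $x_0=0$ and $x_K=1$. With probability at least $0.99$, all errors are at most $\delta/4$. This stage can use any total size $m_2\ge C_K/\delta$, with load at most $C_K/(m_2\delta^2)$.

Reject if a block is empty or if some $x_k-x_{k-1}\notin(0,2/K]$. Neither happens when both stages succeed.

*Stage 3: test within blocks.* Let $P_j^{(k)}$ be the conditional partial sums in block $k$. Then
$$P_j=(1-P_j^{(k)})P_{j_{k-1}}+P_j^{(k)}P_{j_k}.$$
On success, $P_j$ is therefore within $\delta/4$ of $x_{k-1}+(x_k-x_{k-1})P_j^{(k)}$. Give block $k$ the thresholds and margin
$$b_j^{(k)}=\frac{b_j-\delta/4-x_{k-1}}{x_k-x_{k-1}},\qquad\delta'=K\delta/4.$$
A no instance gives a no instance in every block. A yes instance gives a yes instance in some block.

Amplify each block's test to error $1/(100K)$, using $O(\log K)$ runs, and combine the tests by Lemma 11. The overall error is at most $0.12$.

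Now fix $K$ so large that the factors $CK^{-1/4}\log^{3/2}K$ and $CK^{-1/2}\log^2K$ in (2) and (3) below are at most $1/2$. Each reduction multiplies the margin by $K/4>1$, so both inductions terminate.

#### Step 1: size $A_1/\delta$ suffices

For $\delta>1/(2K)$, the empirical test has size at most $C_K/\delta$. Otherwise, use the reduction with Lemma 11(a). By induction, the size is at most
$$\frac{C_K}\delta+CK^{3/4}\log^{3/2}K\cdot\frac{A_1}{\delta'}\ \le\ \frac{C_K+CK^{-1/4}\log^{3/2}K\cdot A_1}\delta.\tag{2}$$
This is at most $A_1/\delta$ for $A_1\ge2C_K$. By Lemma 8(2), the load can be taken to be at most $6A_1/\delta$.

#### Step 2: for $m\ge A_1/\delta$, size $m$ and load $A_3/(m\delta^2)$ suffice

Let $A_2\ge8K$ be large in terms of $K$ and $A_1$. If $m\delta\le A_2$, Step 1 gives load at most $6A_1A_2/(m\delta^2)$. If $m\delta^2\ge4$, load zero suffices.

In the remaining case, $\delta<4/A_2\le1/(2K)$. Use the reduction with Lemma 11(b). Give half the draws to Stages 1 and 2, and half to Stage 3. For large $A_2$, Stage 2 has at least $m/4$ draws, which is enough.

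Each run of a block test may have size $m'\ge m/(CK\log K)$. Hence $m'\delta'\ge A_2/(C\log K)\ge A_1$, and the induction hypothesis applies. An amplified block test has load
$$H\le C\log K\cdot\frac{A_3}{m'\delta'^2}\le\frac{C\log^2K}K\cdot\frac{A_3}{m\delta^2}.$$
Using $m\delta^2<4$, the total load is at most
$$\frac{C_K}{m\delta^2}+C\sqrt K(H+\log K)\ \le\ \frac{C_K+CK^{-1/2}\log^2K\cdot A_3}{m\delta^2}.\tag{3}$$
The induction closes with $A_3=\max\{2C_K,6A_1A_2\}$.

#### Step 3: small thresholds

Suppose that all $b_j\le v$, where $\delta\le v\le1$. Replacing negative thresholds by zero does not change the problem. We show that size $A_4\sqrt v/\delta$ and load $6A_4\sqrt v/\delta$ suffice, where $A_4=100A_1$.

Put $k=\lfloor v^{-1/2}\rfloor$ and define a polynomial $f$ of degree $2k-2$ by
$$f(\sin^2\varphi)=\Big(\frac{\sin k\varphi}{k\sin\varphi}\Big)^4.$$
On $[0,v]$, we have $f\ge(2/\pi)^4$. On $[0,1]$, we have $0\le f(x)\le\min\{1,(k^2x)^{-2}\}$, so $\int_0^1f\le2/k^2\le8v$.

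The polynomial $h(x)=\int_0^xf\big/\int_0^1f$ therefore increases from $0$ to $1$. It has degree at most $2/\sqrt v$, and $h'\ge1/(50v)$ on $[0,v]$.

The numbers $h(P_j)$ are the partial sums of a probability vector. With thresholds $h(b_j)$ and margin $\delta/(50v)$, yes and no instances are preserved. Substitute this vector into the acceptance polynomial from Step 1. The result takes values in $[0,1]$ and has degree at most $A_4\sqrt v/\delta$. Apply Lemma 8(2).

#### Step 4: small thresholds and more draws

Keep the assumptions of Step 3 and put $A_5=6A_4$. We show that for $m\ge A_5\sqrt v/\delta$, size $m$ and load $Cv/(m\delta^2)$ suffice. Let
$$k=\Big\lfloor\min\Big\{\frac1v,\ \frac{m^2\delta^2}{A_5^2v}\Big\}\Big\rfloor.$$
Then $k\ge1$. Also $k\le m$, because the geometric mean of the two terms is $m\delta/(A_5v)$.

Take the minimum in each of $m'=\lfloor m/k\rfloor\ge m/(2k)$ disjoint groups of $k$ draws. The minima have partial sums $h(P_j)$, where now $h(x)=1-(1-x)^k$. On $[0,v]$, we have $h\le kv$ and $h'\ge k/3$.

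This gives a problem with thresholds at most $v'=kv\le1$ and margin $\delta'=k\delta/3$. Put $\rho=m'\delta'/\sqrt{v'}$. Then
$$A_4\le\frac{m\delta}{6\sqrt{kv}}\le\rho\le\frac{m\delta}{3\sqrt{kv}},\qquad\frac{v'}{m'\delta'^2}\le\frac{18v}{m\delta^2}.$$

If the first term attains the minimum defining $k$, then $v'\ge1/2$ and $m'\delta'\ge A_1$. Step 2 gives load at most $2A_3v'/(m'\delta'^2)$.

Otherwise $\rho\le A_5$. Step 3 uses at most $m'$ minima and gives load at most
$$\frac{6A_4\sqrt{v'}}{\delta'}=6A_4\rho\,\frac{v'}{m'\delta'^2}.$$
Both bounds are at most $Cv/(m\delta^2)$.

#### Conclusion

Let $0\le z<z+\eta\le1$. Put $v=(z+\eta)^2$, $\delta=\eta\sqrt v\le v$ and $b_j=v-a_j$.

If $\sqrt W\le z$, then $W\le v-\delta<1$, which is a yes instance. If $\sqrt W\ge z+\eta$, we have a no instance. For $m\ge A_5/\eta$, Step 4 separates the two with size $m$ and load at most $C/(m\eta^2)$. Lemma 9 with $\theta=\sqrt W$ completes the proof. ∎

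## C Technical Proofs

### C.1 Proof of Lemma 8

(1) Toss a fair coin. On heads, accept with weight $2U$. On tails, reject with weight $2(1-U)$. The output law is $(Q,1-Q)$, and $\mathbb E\omega^2\le4e^H+2\le e^{H+2}$.

(2) Homogenize $Q$ to degree $d$ using powers of $\sum_jp_j$. Let $e_1,\dots,e_d$ be the unit vectors of the observed categories. By polarization,
$$U=\frac1{d!}\sum_{I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\,Q\Big(\sum_{i\in I}e_i\Big)$$
is the symmetric multilinear form of $Q$ evaluated at these vectors. It has mean $Q(p)$, and $|U|\le2^dd^d/d!\le(2e)^d$. Apply (1).

(3) Regard $Q$ as a polynomial in $s=p_1$. If $N$ draws fall in category 1, replacing each power $s^j$ by $\binom Nj/\binom mj$ gives a symmetric unbiased statistic $U$. By continuity, it suffices to bound $\mathbb EU^2$ for $0<s<1$.

Put $\sigma^2=s(1-s)$, and let $\xi_i$ be the standardized indicators. Then $Q(s+\zeta)=\mathbb E[U\prod_i(1+\zeta\xi_i/\sigma)]$. Comparing coefficients and applying Parseval's identity gives
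$$\mathbb EU^2=\sum_{j=0}^d\binom mj^{-1}\Big(\frac{\sigma^jQ^{(j)}(s)}{j!}\Big)^2.$$

For complex $\zeta$, write $1-2s=\cos\varphi$ with $0<\varphi<\pi$, and $1-2(s+\zeta)=\cos(a+ib)$. Then
$$|\zeta|=\Big|\sin\frac{a+\varphi+ib}2\Big|\,\Big|\sin\frac{a-\varphi+ib}2\Big|.$$
Since $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$, both factors are at least $|b|/2$. Their sum is at least $\sin\varphi=2\sigma$, so one of them is at least $\sigma$. Hence $|b|\le2|\zeta|/\sigma$, and Bernstein's inequality gives $|Q(s+\zeta)|\le e^{2d|\zeta|/\sigma}$.

For $j\ge1$, Cauchy's estimate at radius $j\sigma/(2d)$ yields $\sigma^j|Q^{(j)}(s)|/j!\le(2ed/j)^j$. Using $\binom mj\ge(m/j)^j$,
$$\mathbb EU^2\le1+\sum_{j\ge1}\Big(\frac{4e^2d^2}{jm}\Big)^j\le e^{30d^2/m}.$$
Apply (1). ∎

### C.2 Proof of Lemma 9

We search an interval and repeat the coarse comparisons more often, as in robust phase estimation (Kimmel, Low and Yoder, 2015). Start with $[0,1]$. In each round, test whether $\theta$ lies in the bottom third or the top third of the current interval, and discard the opposite third. Stop at length $\Delta\in(\eta/3,\eta/2]$ and output the midpoint.

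Number the rounds $i=1,2,\dots$ backward from the last. Round $i$ has margin $\eta_i\ge(3/2)^i\eta/9$. Use a majority of $C_0i$ runs, with $C_0$ an absolute constant large enough to make the error at most $4^{-i}$. Give each run size $m_i=\lfloor m/(2C_0i^3)\rfloor$.

The total size is at most $m$. Since $(3/2)^i/i^3$ is bounded below, $m\ge CA_0/\eta$ ensures both $m_i\ge A_0/\eta_i$ and $m_i\ge m/(4C_0i^3)$. The total load is at most
$$\frac{CA_0}{m\eta^2}\sum_ii^4(4/9)^i\le\frac{CA_0}{m\eta^2}.$$

If $\theta$ is never discarded, the error is at most $\Delta$. It is discarded in round $i$ with probability at most $4^{-i}$, and the error is then at most $(3/2)^i\Delta$. The mean squared error is at most $\Delta^2\sum_{i\ge0}(9/16)^i\le\eta^2$. ∎

### C.3 Proof of Lemma 10

Record only whether each draw is at most $j$. We verify the hypothesis of Lemma 9 for $\theta=P_j$.

If $m\eta^2\ge3$, comparing the sample mean with $z+\eta/2$ works with load zero, by Chebyshev's inequality.

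Otherwise, take the piecewise linear function equal to $5/6$ up to $z$ and $1/6$ from $z+\eta$ onward. Jackson's theorem approximates it within $1/6$ by a polynomial of degree at most $C/\eta$. Lemma 8(3) gives a separating test with load at most $C/(m\eta^2)+2\le C/(m\eta^2)$. ∎

### C.4 Proof of Lemma 11

Let $\mathsf T$ be the Chebyshev polynomial of degree $\lceil3\sqrt K\rceil$. Then $\mathsf T(K/(K-1))\ge10$, by convexity beyond $1$ and $\mathsf T'(1)\ge9K$. Let $R$ be the multilinear polynomial that agrees on $\{0,1\}^K$ with
$$1-\mathsf T\Big(\frac{K-\sum_kx_k}{K-1}\Big)^2\Big/\ \mathsf T\Big(\frac K{K-1}\Big)^2.$$
Its degree is at most $r=2\lceil3\sqrt K\rceil$. It vanishes at $0$ and lies in $[0.99,1]$ at every other vertex. By multilinearity, on $[0,1]^K$,
$$0.99\max_kx_k\le R(x)\le\min\Big\{1,\sum_kx_k\Big\}.\tag{4}$$
By Möbius inversion, a monomial of degree $i$ has coefficient at most $2^i$ in absolute value. The absolute coefficients thus sum to at most $(2K+1)^r\le K^{2r}$.

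Put $M=200K\ell$. If $s_k\ge1/(2K)$, a binomial or Poisson count with mean $Ms_k\ge100\ell$ is at least $\ell$ with probability at least $0.99$, by Chebyshev's inequality.

*Part (b).* Take $M$ draws. If block $k$ receives at least $\ell$ of them, run its test on the first $\ell$ and put $U_k=\omega_k\mathbb I(\text{accept})$. Otherwise put $U_k=0$.

Given the block labels of the draws, the $U_k$ are independent, with means $y_k$ or $0$ and second moments at most $e^H$. Let $U=R(U_1,\dots,U_K)$. By multilinearity and (4), its mean always lies in $[0,1]$. The mean is at least $0.99^3$ in the accepting case and at most $0.01$ in the rejecting case.

The triangle inequality in $L^2$ gives $(\mathbb EU^2)^{1/2}\le K^{2r}e^{rH/2}$. Apply Lemma 8(1).

*Part (a).* Define
$$\gamma(s)=\Pr(\mathrm{Poisson}(Ms)\ge\ell)=s^\ell\int_0^M\frac{u^{\ell-1}e^{-su}}{(\ell-1)!}\,du,$$
and let $f(p)=R(y_1\gamma(s_1),\dots,y_K\gamma(s_K))$. By (4), $f$ obeys the same three bounds as $\mathbb EU$ above. We approximate it uniformly by a polynomial.

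Each $Q_k=s_k^\ell y_k$ is a polynomial in $p$ of degree $\ell$, with values in $[0,1]$. The monomial of $R$ indexed by a set $I$ becomes
$$\prod_{k\in I}Q_k\cdot\int_{[0,M]^I}\exp\Big(-\sum_{k\in I}u_ks_k\Big)\prod_{k\in I}\frac{u_k^{\ell-1}\,du_k}{(\ell-1)!}.\tag{5}$$
The sum in the exponent is linear in $p$. Because the blocks are disjoint, it lies in $[0,M]$. The integrating measure has mass at most $(M^\ell/\ell!)^r\le(200eK)^{\ell r}$.

For $x=M(1-\cos\varphi)/2$, we have $e^{-x}=\mathbb E\cos(N\varphi)$, where $N$ is the difference of two independent Poisson variables with mean $M/4$. Keeping only the terms with $|N|\le d$ gives a polynomial in $x$ of degree at most $d$.

For $|t|\le1$, we have $\mathbb Ee^{tN}=e^{M(\cosh t-1)/2}\le e^{Mt^2/2}$. By Chernoff's bound, the approximation error on $[0,M]$ is at most $2e^{-d^2/(2M)}$ whenever $d\le M$.

Substituting in (5) gives a polynomial $\tilde f$ of degree at most $r\ell+d$ such that, for every $p$,
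$$|\tilde f-f|\le2K^{2r}(200eK)^{\ell r}e^{-d^2/(2M)}.$$
This is at most $0.01$ for
$$d=\big\lceil C\sqrt{M\ell r\log K}\,\big\rceil\le C\ell K^{3/4}\sqrt{\log K},$$
and $d\le M$ when $K$ is large. Apply Lemma 8(2) to $(\tilde f+0.01)/1.02$. ∎

### C.5 Proof of Lemma 12

Suppose a polynomial $Q$ of degree at most $d$ is within $h/16$ of $\min\{s,s_0\}$ on the interval. On $[s_0-u+h,\ s_0+w-h]$, the polynomial
$$R(s)=2Q(s)-Q(s-h)-Q(s+h)$$
is then within $h/4$ of $(h-|s-s_0|)_+$. Thus $|R|\le5h/4$ there, $R(s_0)\ge3h/4$ and $R(s_0+h)\le h/4$.

At some point of $(s_0,s_0+h)$ we must have $|R'|\ge1/2$. But Bernstein's inequality gives
$$|R'|\le\frac{5hd/4}{\sqrt{(u-h)(w-2h)}}\le\frac1{8\sqrt{0.72}}<\frac12,$$
a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure of total variation norm $1$ annihilates all polynomials of degree at most $d$ and integrates $\min\{s,s_0\}$ to at least $h/16$. Its positive and negative parts each have mass $1/2$. Doubling them gives $\nu$ and $\nu'$. ∎
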